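# When Sparse Deep Reactive Policies Suffice for Probabilistic Planning Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse deep reactive policies (S-DRPs) are ReLU networks whose layers copy the dependency graph of a factored MDP. Issakkimuthu, Fern, and Tadepalli (2018) stated that, under additive rewards, they represent every policy that is strictly greedy for the Q-function of some policy. We show that this fails already for two independent variables. It holds on a graph exactly when the graph has a *hub*: a variable influenced, in a common number of steps, by every variable that has a child. If there is a hub and each of the $n\ge2$ variables has a child, we prove more. Every policy is then representable with two channels, and one channel suffices exactly when there are at least two hubs. We also give a guarantee that needs no hub. Suppose that every variable is its own parent, the graph has $k$ sink components, and the additive reward terms are nonnegative. Then a single S-DRP earns at least $1/k$ of the optimal discounted value from every state. For every $k$, this factor is best possible as the discount tends to one, even with two actions and unlimited depth and width.

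## Introduction

Probabilistic planning problems written in RDDL (Sanner 2010) come with a Dynamic Bayesian Network (DBN) that records which state variables affect which others. When online search is too slow, a neural network can be trained to choose actions directly, and the DBN suggests how to wire it. Issakkimuthu, Fern, and Tadepalli (2018), whom we call IFT, proposed the S-DRP architecture on this basis and found it effective on several benchmarks.

Removing connections may also remove good policies from the hypothesis class. IFT addressed this concern in their Theorem 1, which we call the *capacity claim*. It asserts that if transitions are given by a DBN and rewards are independently additive, then a finite S-DRP exists for every Q-representable policy. These policies include unique optimal policies and the strictly greedy iterates of policy iteration. The claim turns out to be false in general. The objective of this paper is to find its exact range of validity, to strengthen it within that range, and to replace it by a tight guarantee outside that range.

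Our results answer the following questions. We call a DBN *persistent* if every variable is its own parent.

- *On which DBNs does the claim hold?* Exactly on those with a hub. The same condition gives the exact depth required (Theorem 1).
- *How many channels are needed?* If there are at least two variables and each has a child, the answer is one with several hubs and two with a single hub. These networks represent all policies, so neither hypothesis of the claim is needed (Theorem 2).
- *How large must the network be?* Consider a persistent DBN with a hub, $n\ge3$ variables and $4\le M\le2^n$ actions. The worst Q-representable policy needs $\Theta(M+\sqrt{2^n\log M})$ real parameters, and full connectivity does not improve this order (Theorem 3).
- *Are optimal policies easier?* On persistent DBNs with at least three variables and discounted rewards, the hub condition and the channel counts remain necessary (Theorem 4).
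- *How much value is lost without a hub?* On persistent DBNs with $k$ sink components and nonnegative additive reward terms, an S-DRP keeps at least $1/k$ of the optimal discounted value. No larger factor holds for all such problems (Theorems 5 and 6).

This study concerns representation only, and the networks we construct can be exponentially large. We do not address training, weight sharing, or the radial basis variant of IFT. The exact channel count for graphs with childless variables is left open.

## Related Work

It has long been known that factored dynamics need not give factored value functions (Koller and Parr 1999). Chen and Peng (2025) study when the value of a fixed policy does decompose additively. Allender et al. (2002) show, under a complexity assumption, that some factored MDPs with linear rewards have no succinct optimal policy. Later work separates the complexity of models from that of policies or values (Dong et al. 2020; Zhu, Huang, and Russell 2024; Feng and Zhong 2024). These lower bounds restrict the size or depth of a network, and so do not contradict the capacity claim. Other work relates the expressiveness of graph and relational networks to logic, regression search, and distributed computation (Ståhlberg, Bonet, and Geffner 2022; Mao et al. 2023; Loukas 2020).

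A second line of work concerns narrow networks with fully connected layers. Width two suffices for approximating continuous functions of one variable (Hanin and Sellke 2017). Deep networks of constant width can memorize separated data with a sublinear number of parameters (Park et al. 2021; Vardi, Yehudai, and Shamir 2022). Siegel (2023) gives the optimal rate for integer tables, and we use his result directly. We claim no new memorization bound. Our concern is which DBNs can host such computations and which policies make them necessary.

The closest prior work is IFT itself, and we know of no earlier correction or sharpening of its claim. IFT observed that an S-DRP on two independent variables cannot represent XOR. We show that XOR satisfies the hypotheses of their theorem. Our parity test follows Minsky and Papert (1969). Theorem 4 uses potential-based shaping (Ng, Harada, and Russell 1999). Theorem 5 combines the value bounds of Singh and Cohn (1998) for merged MDPs with the generalized policy improvement argument of Barreto et al. (2017). What we add there is that an S-DRP can execute the resulting policy, and that no S-DRP has a better worst-case ratio.

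## RDDL Planning Problems

A state is a vector $s=(x_1,\dots,x_n)\in\{0,1\}^n$, and there are $M\ge2$ actions, counting NOOP. The *dependency graph* $G$ has an edge $j\to i$ when $x_j\in parents(x_i')$. An MDP is *on $G$* if, given $s$ and an action $a$, the next values $x_i'$ are independent and the law of each depends only on $a$ and its parents in $G$. Rewards depend on the state. They are *independently additive* if $R(s)=\sum_iR_i(x_i)$.

The value of a policy is $E\sum_{t\ge0}w_tR(s_t)$. Unless a statement says otherwise, it holds for each of the following criteria:

- the discounted criterion $w_t=\gamma^t$, for any $0<\gamma<1$;
- the finite-horizon criterion, with $w_t=1$ for $t<H$ and $w_t=0$ afterwards, for any $H\ge3$.

We write $Q^{\pi'}(s,a)$ for the value of taking $a$ in $s$ and then following $\pi'$. A deterministic policy $\pi$ is *Q-representable* if, for some base policy $\pi'$, the action $\pi(s)$ is the unique maximizer of $Q^{\pi'}(s,\cdot)$ in every state.

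Let $A_i^d$ be the set of *$d$-step influencers* of $i$, that is, the variables with a walk of exactly $d$ edges to $i$. In particular $A_i^0=\{i\}$. Let $U$ be the set of variables that have a child, where a self-loop counts. For $d\ge1$, a variable $h$ is a *$d$-hub* if $U\subseteq A_h^d$. It is a *hub* if it is a $d$-hub for some $d\ge1$.

A *sink component* is a strongly connected component with no outgoing edge. In a persistent graph, $A_i^d$ is the set of all ancestors of $i$ once $d\ge n-1$. Such a graph therefore has a hub exactly when it has one sink component, and the hubs are the members of that component.

Some of our examples ignore some edges of $G$. This is harmless. An arbitrarily small change to the probability tables makes every edge a real dependency. Values are continuous in these tables, uniformly over policies, so the strict inequalities we prove survive the change.

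## Sparse Deep Reactive Policies

An S-DRP with $d$ hidden layers and $C$ channels attaches a vector $z_i^l\in\mathbb R^C$ to each variable $i$ in each layer $1\le l\le d$. With $z_i^0=x_i$,
$$z_i^l=\mathrm{ReLU}\Big(b_i^l+\sum_{j\to i}W_{j,i}^l\,z_j^{l-1}\Big).$$
Each action has a score $F_a(s)$ that is an affine function of the whole of layer $d$, and the output is the softmax of the scores. This is the architecture $S(d+1,C)$ of IFT. The network *represents* $\pi$ if $\pi(s)$ is the unique action of highest score in every state. Breaking ties by a fixed order gives nothing more, since small changes to the output biases have the same effect.

**Local Scores.** With unlimited channels, the scores are exactly the sums of local functions.

**Lemma 1.** *The scores of an S-DRP with $d$ hidden layers have the form $F_a(s)=\sum_if_{a,i}(x_{A_i^d})$. If $d\ge1$, all scores of this form are realized by such an S-DRP with $2^n$ channels.*

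*Proof.* By induction on $l$, the vector $z_i^l$ depends only on the variables in $A_i^l$. This gives the first part.

For the second, in each layer $l<d$ let channel $j$ of variable $i$ hold $x_j$ for all $j\in A_i^l$. Each such value can be copied from a parent. In layer $d$, give variable $i$ one channel $\mathrm{ReLU}(1-\sum_{j\in A_i^d}|x_j-c_j|)$ for each assignment $c$ to $A_i^d$. The argument is affine in the binary values $x_j$, and the channel is the indicator of $c$. These indicators span all functions of $x_{A_i^d}$. □

**Parity Tests.** A policy *computes parity* on a nonempty set $S$ if, for some fixed setting of the variables outside $S$, it takes one action $a$ whenever $x_S$ has even weight and a different action $b$ whenever $x_S$ has odd weight.

**Lemma 2.** *Suppose an S-DRP with $d$ hidden layers and $C$ channels represents a policy that computes parity on $S$. Then $S\subseteq A_i^d$ for some $i$. If $|S|\ge2$ and some $h\in S$ has no child other than itself, then $C\ge2$.*

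*Proof.* Fix the variables outside $S$ as in the definition and let $\ell=F_a-F_b$. Every term of $\sum_{x_S}(-1)^{|x_S|}\ell$ is positive. A function that ignores a variable of $S$ contributes zero to such an alternating sum. Lemma 1 now gives the first part.

For the second part, suppose $C=1$. Only the nodes $z_h^l$ can depend on $x_h$. Each is the ReLU of a fixed multiple of $z_h^{l-1}$ plus terms that do not depend on $x_h$. Hence $\ell$ is weakly monotone in $x_h$, in a direction fixed by the signs of the weights. But parity requires $\ell$ to increase strictly with $x_h$ for some settings of the other variables in $S$, and to decrease strictly for others. □

## Representation Capacity of S-DRPs

**Greedy Policies.** We first show that Q-representability does not exclude parity on any graph with two or more variables. A base policy can read the whole state and turn what it reads into reward.

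**Lemma 3.** *On every graph with $n\ge2$ and $U\neq\emptyset$, there is an MDP with four actions and reward $R(s)=x_1$ in which a Q-representable policy computes parity on $U$.*

*Proof.* Assign each $u\in U$ to one of its children. Let $y_i$ be the XOR of the variables assigned to $i$, or $0$ if there are none. For $\sigma\in\{0,1\}$ define two actions.

- Action $a_\sigma$ sets $x_1'=y_1\oplus\xi$, $x_2'=y_2\oplus\sigma$, and $x_i'=y_i$ for $i>2$. Here $\xi$ is a fresh bit that equals $1$ with probability $1/3$.
- Action $b_\sigma$ sets $x_1'=1$ with probability $\sigma/10$ and sets all other variables to $0$.

This MDP is on $G$. Let $g(s)$ be the parity of all $n$ variables, and take the base policy $\pi'(s)=b_{g(s)}$.

Fix $s_0=s$ and a first action $a$. Put $p=E\,R(s_1)$ and $q_t=\Pr(g(s_t)=1)$. For $t\ge2$ only the first variable of $s_t$ can be nonzero, so $E\,R(s_t)=q_t=q_{t-1}/10$. Therefore
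$$Q^{\pi'}(s,a)=R(s)+w_1p+\kappa q_1,\qquad \kappa=\sum_{t\ge2}w_t10^{1-t}\in(0,w_1/9].$$

For $b_\sigma$ we have $p=q_1\le1/10$, so the last two terms total at most $w_1/9$. For $a_0$ and $a_1$ the value of $p$ is the same and is at least $1/3$. Both actions thus beat both $b_0$ and $b_1$.

Let $g_U(s)$ be the parity of $x_U$. Under $a_\sigma$ we have $g(s_1)=g_U(s)\oplus\sigma\oplus\xi$. So $q_1=2/3$ if $\sigma\ne g_U(s)$, and $q_1=1/3$ otherwise. The unique maximizer is $a_{1-g_U(s)}$. □

Applied to two variables that depend only on themselves, Lemmas 2 and 3 refute the capacity claim. The gap in its proof is the assertion that each Krylov basis function $P^tR$ is a sum of functions of $t$-step influencers. The matrix $P$ includes the choice of action by a policy, and that choice may depend on every variable.

The assertion is valid when the base policy ignores the state. Given the action sequence, the law of $x_i$ at time $t$ then depends only on the initial values in $A_i^t$. On a persistent graph with additive rewards, Lemma 1 therefore still covers exact rollout of a uniformly random policy, the idealized form of IFT's Rollout planner.

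**The Hub Criterion.** For general base policies we have the following characterization.

**Theorem 1.** *For every graph $G$ and every $d\ge1$, the following are equivalent.*

1. *In every MDP on $G$ with independently additive rewards, every Q-representable policy is represented by an S-DRP with $d$ hidden layers.*
2. *$G$ has a $d$-hub.*
3. *Every deterministic policy that depends only on $x_U$ is represented by an S-DRP with $d$ hidden layers.*

*If $G$ has no hub, a four-action MDP on $G$ with reward $x_1$ has a Q-representable policy that no S-DRP represents. Thus the capacity claim holds on $G$ if and only if $G$ has a hub.*

*Proof.* If $h$ is a $d$-hub, the indicator of $\pi(s)=a$ is a function of $x_{A_h^d}$. By Lemma 1 it can serve as the score $F_a$, so (2) implies (3).

The law of the next state depends only on $x_U$ and the action. The same is then true of $Q^{\pi'}(s,a)-R(s)$, for any reward $R$. Hence (3) implies (1).

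If $n=1$ or $U=\emptyset$, then (2) holds trivially. Otherwise (1) implies (2) by Lemmas 3 and 2.

Finally, suppose there is no hub. Then $|U|\ge2$, since a child of the only member of $U$ would be a hub. So $U$ lies in no set $A_i^d$, even for $d=0$. By Lemma 2, no S-DRP represents the policy of Lemma 3. □

The criterion also gives the cheapest repair. Let $G$ be persistent with $k$ sink components, and allow extra edges in the wiring of the network. Adding $k-1$ edges, from the other sink components into a chosen one, creates a hub. With fewer edges, two sink components keep no outgoing edge, and the policy of Lemma 3 remains unrepresentable.

**Number of Channels.** Lemma 1 uses exponentially many channels. When every variable has a child, depth can replace almost all of them.

Call a continuous function on $\mathbb R$ a *hinge* if it has the form
$$z\mapsto\alpha\,\mathrm{ReLU}(z-\tau)+\beta\,\mathrm{ReLU}(\tau-z)+c.$$
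These are the continuous piecewise affine functions with at most one breakpoint. The next lemma is a form of memorization by narrow networks, using folds as in Telgarsky (2016). We prove it because we need this particular form.

**Lemma 4.** *Every function $f:\{0,\dots,N-1\}\to\{1,\dots,M\}$ is the restriction of a composition of $O(N)$ hinges.*

*Proof.* The map $\varphi(t)=2t+f(t)/M$ is strictly increasing. Extend it to an increasing piecewise affine bijection of $\mathbb R$ with at most $N$ breakpoints. Let $\eta$ be an increasing hinge with the same two slopes as $\varphi$ at one of these breakpoints. Then $\varphi\circ\eta^{-1}$ has one breakpoint fewer. By induction, $\varphi$ is a composition of $O(N)$ hinges.

The distance from $\varphi(t)$ to the nearest even integer is $f(t)/M$. The hinge $z\mapsto|z-2|$ preserves this distance and maps $[0,B]$ into $[0,\max(2,B-2)]$. After $N$ applications the value lies in $[0,2]$. The hinge $z\mapsto M\min(z,2-z)$ then returns $f(t)$. □

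**Theorem 2.** *Suppose $n\ge2$ and every variable has a child.*

1. *If $G$ has a hub, every deterministic policy is represented by a two-channel S-DRP.*
2. *If $G$ has at least two hubs, every deterministic policy is represented by a one-channel S-DRP.*
3. *If $G$ has exactly one hub, some MDP on $G$ with reward $x_1$ has a Q-representable policy that no one-channel S-DRP represents.*

*Proof.* Number the actions $1,\dots,M$. Let $h$ be a $d$-hub, so that $A_h^d$ contains all variables.

We first compute $t(s)=\sum_j2^{j-1}x_j$ at $h$ using one channel. For $0\le l<d$, each variable of $A_h^{d-l}$ forwards its value in layer $l$ to one of its children in $A_h^{d-l-1}$. Each recipient adds the values it receives. The weights are $2^{j-1}$ in the first layer and $1$ afterwards. All values are nonnegative, so the ReLUs do not change them, and node $h$ holds $t(s)$ in layer $d$.

By Lemma 4, a sequence of hinges maps $t(s)$ to $z=\pi(s)$. The scores $F_a=2az-a^2=z^2-(z-a)^2$ then represent $\pi$. It remains to implement the hinges.

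(1) Follow any infinite walk from $h$, one edge per layer. Suppose the current value $z$ is an affine function of the channels of the current variable. The next variable computes $\mathrm{ReLU}(z-\tau)$ and $\mathrm{ReLU}(\tau-z)$ in its two channels. The value of the hinge is an affine function of these.

(2) A child of a hub is a hub, so walks from hubs stay among hubs. Every hub has a walk of positive length to itself, and hence has a parent that is a hub. If every hub had exactly one child, the child map would therefore permute the hubs. Walks of equal length from two distinct hubs could then never meet, contradicting $A_h^d=\{1,\dots,n\}$. So we may choose $h$ to have distinct children $p$ and $q$.

Suppose $h$ holds $z$ up to a known additive constant. In the next layer, let $p$ compute $\mathrm{ReLU}(z-\tau)$ and let $q$ compute $\mathrm{ReLU}(\tau-z)$. Both variables have walks of length $d$ to $h$. Copy the two values along these walks until they first meet. At the meeting node compute the hinge, plus a constant that makes it nonnegative on all $2^n$ states. Copy the result along the rest of one walk to $h$. This implements one hinge with one channel.

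(3) All children of the only hub are hubs, so it has no child other than itself. Apply Lemma 3 and the second part of Lemma 2. □

IFT reported that sparse networks did poorly with one channel. On a Game-of-Life grid, each cell depends on itself and its neighbors, so every variable is a hub. There the difficulty is not a limit on capacity at unbounded depth, although it may be one at the depths they trained.

**Network Size.** The *size* of a network is its number of nonzero weights and biases, which may be arbitrary reals. We use two published results.

- If $N<B$ and $v\in\mathbb Z^N$ has $\|v\|_1\le B$, then a ReLU network of width 17 and depth $O(\sqrt{N(1+\log(B/N))})$ maps each index $t$ to $v_t$ (Siegel 2023).
- Any $P\ge W$ polynomials of degree at most $\Delta$ in $W$ real variables take at most $(8e\Delta P/W)^W$ sign patterns in $\{-,0,+\}^P$ (Warren 1968; Goldberg and Jerrum 1995).

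The counting argument below follows Goldberg and Jerrum. The new step is to place enough Q-representable policies in one MDP, even when its variables do not interact.

**Theorem 3.** *Let $G$ be persistent, $n\ge3$, and $4\le M\le2^n$. If $G$ has a hub, every deterministic $M$-action policy is represented by a 17-channel S-DRP of size $O(M+\sqrt{2^n\log M})$.*

*With or without a hub, some $M$-action MDP on $G$ with reward $x_1$ has a Q-representable policy that requires size $\Omega(M+\sqrt{2^n\log M})$ in every feed-forward ReLU network with affine scores. The implied constants are absolute.*

*Proof.* For the upper bound, compute $t(s)$ at a hub as in Theorem 2. This takes $n-1$ layers and at most $n^2=O(2^{n/2})$ weights. Run Siegel's network along the self-loop of the hub, with $N=2^n$ and $B=NM$, to obtain $z=\pi(s)$. The scores $2az-a^2$ add $O(M)$ parameters.

For the lower bound, let $r=\lfloor M/2\rfloor$, $\lambda=w_2/w_1$, and $y=(x_3,\dots,x_n)$. For $0\le j<r$, put $\theta_j=j/r$ and define two actions.

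- Action $a_j$ keeps $y$, sets $x_2'=1$ with probability $\theta_j$, and sets $x_1'=1$ with probability $1-\lambda\theta_j^2/8$.
- Action $b_j$ sets $x_1'=1$ with probability $\theta_j/4$ and sets all other variables to $0$.

If $M$ is odd, add a copy of $b_0$. Given any $f:\{0,1\}^{n-2}\to\{0,\dots,r-1\}$, let $\pi'$ take $b_{f(y)}$ when $x_2=1$ and $b_0$ otherwise. After any action $b_j$, this policy takes $b_0$ forever. Hence
$$Q^{\pi'}(s,b_j)=R(s)+\frac{w_1\theta_j}{4},\qquad Q^{\pi'}(s,a_j)=R(s)+w_1+\frac{w_2}{8}\Big(\theta_{f(y)}^2-(\theta_j-\theta_{f(y)})^2\Big).$$
The unique maximizer is $a_{f(y)}$. This MDP thus has at least $r^{2^{n-2}}$ Q-representable policies. Suppose each has a network of size at most $W$.

One of these policies depends on $n-2$ inputs, so $n\le3W$. Another uses $\min(r,2^{n-2})\ge\max(2,M/4)$ actions. At most one action that is used can have an output node without a nonzero parameter, so $M\le8W$.

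After deleting nodes whose incoming weights and bias are all zero, a network has at most $W$ hidden nodes. Order them topologically. There are $O(W^2)$ possible positions for a parameter, and so $2^{O(W\log 2W)}$ ways to choose $W$ positions. Fix such a choice.

For each state and each on/off pattern of the hidden nodes, every pre-activation and every score difference is a polynomial of degree at most $W+1$ in the $W$ parameters. There are at most $2^n2^W(W+M^2)=2^{O(W)}$ of these polynomials. Their signs determine the actual pattern in each state, node by node, and hence the policy. By the sign-pattern bound, at most $2^{O(W^2)}$ policies are represented in total. Thus $W^2=\Omega(2^n\log M)$, and we already have $W\ge M/8$. □

**Optimal Policies.** The base policy in Lemma 3 is far from optimal. One might hope that the capacity claim survives for optimal policies, but it does not.

**Theorem 4.** *Let $G$ be persistent with $n\ge3$, and fix any discount $\gamma\in(0,1)$. For any two variables, there is a four-action MDP on $G$ with independently additive rewards whose unique optimal policy computes parity on them. If $G$ has no hub, the pair can be chosen so that no S-DRP represents this policy. If $G$ has exactly one hub, it can be chosen so that no one-channel S-DRP does.*

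*Proof.* Call the two variables $x_1$ and $x_2$, and let $x_3$ be a third. All other variables are reset to $0$ at every step.

We begin with an auxiliary MDP whose reward $\rho(s,a)$ depends on the action. The actions are *wait*, *invest*, $\mathit{cash}_0$ and $\mathit{cash}_1$. Let $I(a)$ be $1$ for *invest* and $0$ otherwise. The variables $x_1,x_2$ never change, and $x_3'=I(a)$. Waiting pays $0$ and investing pays $-1$. With $K=2/\gamma$, action $\mathit{cash}_c$ pays
$$K\,\big(2x_3-1-2|x_1-c|-2|x_2-c|\big).$$
This equals $K$ if $x_3=1$ and $x_1=x_2=c$, and is at most $-K$ otherwise. Note that $\rho$ has the form $\sum_{i=1}^3\rho_i(x_i,a)$.

If $x_1\ne x_2$, all actions other than *wait* have negative reward, so *wait* is uniquely optimal. If $x_1=x_2$, put $v=1/(1-\gamma^2)$, and let $V=v$ when $x_3=0$ and $V=K+\gamma v$ when $x_3=1$. We check the Bellman equation.

- When $x_3=0$, investing gives $-1+\gamma(K+\gamma v)=v$. Every other action gives at most $\gamma v$.
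- When $x_3=1$, the matching cash action gives $K+\gamma v$. Investing gives $-1+\gamma(K+\gamma v)$, which is smaller, and the others give at most $\gamma v$.

The optimal policy is therefore unique. When $x_3=0$, it invests if $x_1=x_2$ and waits otherwise.

We now move $\rho$ into the transitions. For small $\delta>0$, the following are valid probabilities and define an MDP on $G$:
$$\begin{aligned}
\Pr(x_1'=1)&=\delta+(1-2\delta)x_1+\delta^4\rho_1(x_1,a)-\delta^2(1-2\delta)I(a),\\
\Pr(x_2'=1)&=\delta+(1-2\delta)x_2+\delta^2\rho_2(x_2,a),\\
\Pr(x_3'=1)&=\delta+(1-2\delta)I(a)+\delta^2\rho_3(x_3,a).
\end{aligned}$$
They converge to the auxiliary dynamics as $\delta\to0$. Optimal Q-values are continuous in the transitions, so for small $\delta$ the unique optimal policy for $\rho$ is unchanged.

Let $\Phi(s)=\delta^{-4}x_1+\delta^{-2}(x_2+x_3)$. In the expectation of $\Phi(s')$ the terms in $I(a)$ cancel, leaving $E[\Phi(s')\mid s,a]=\Psi(s)+\rho(s,a)$, where
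$$\Psi(s)=\delta^{-3}+2\delta^{-1}+(1-2\delta)(\delta^{-4}x_1+\delta^{-2}x_2).$$
The state reward $R=\Phi-\gamma\Psi$ is independently additive. For every action it satisfies
$$R(s)=\Phi(s)-\gamma E[\Phi(s')\mid s,a]+\gamma\rho(s,a).$$
Summing along trajectories gives $Q_R^\pi(s,a)=\Phi(s)+\gamma Q_\rho^\pi(s,a)$ for every $\pi$. So $R$ and $\rho$ have the same optimal actions.

If there is no hub, take the pair from two different sink components. If there is one hub, include it in the pair. Lemma 2 completes the proof in both cases. □

## Approximation Guarantees for S-DRPs

Failing to represent an optimal policy need not mean losing much reward. In this section we determine the worst-case loss on persistent graphs under the discounted criterion. We write $V^\pi$ for the value of $\pi$ and $V^*$ for the optimal value.

**A Guarantee Without Hubs.** Each sink component sees enough of the state to optimize its own share of the reward. A linear output layer can then follow whichever share is currently worth the most.

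**Theorem 5.** *Let $G$ be persistent with $k$ sink components. For any discounted MDP on $G$ with reward $R(s)=\sum_iR_i(x_i)$ and all $R_i\ge0$, an S-DRP with $n$ hidden layers represents a policy $\pi$ such that*
$$V^\pi(s)\ge\frac1k\,V^*(s)\quad\text{for every state }s.$$

*Proof.* Let $B_j$ be the set of variables that can reach the $j$th sink component. Then $B_j=A_h^n$ for any member $h$ of that component. Each $B_j$ contains the parents of its members, and the sets $B_j$ cover all variables.

Assign every variable to one set $B_j$ that contains it, and let $R^j$ be the sum of the reward terms assigned to $B_j$. Let $Q_j$ and $V_j$ be the optimal Q-function and value function for the reward $R^j$. The variables in $B_j$ form an MDP by themselves, so $Q_j(s,a)$ depends only on $x_{B_j}$ and $a$. By Lemma 1, for any $\beta$ an S-DRP with $n$ hidden layers realizes the scores
$$F_a(s)=\sum_{j=1}^k\exp\big(\beta\,Q_j(s,a)\big).$$

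Choose $\Delta>0$ smaller than every nonzero difference between the finitely many numbers $Q_j(s,a)$. Choose $\beta>0$ with $e^{\beta\Delta}>k$. Put $\mu(s,a)=\max_jQ_j(s,a)$. If $\mu(s,a)<\mu(s,b)$, then
$$F_a(s)\le k\,e^{\beta\mu(s,a)}<e^{\beta\mu(s,b)}\le F_b(s).$$
After ties are broken by small changes to the biases, the network therefore represents a policy $\pi$ that maximizes $\mu(s,\cdot)$ in every state.

Let $Y(s)=\max_jV_j(s)=\mu(s,\pi(s))$, and let $j$ attain the maximum in $\mu(s,\pi(s))$. Since all reward terms are nonnegative,
$$Y(s)=R^j(s)+\gamma E[V_j(s')\mid s,\pi(s)]\le R(s)+\gamma E[Y(s')\mid s,\pi(s)].$$
Iterating this inequality gives $Y\le V^\pi$. Any policy earns at most $V_j$ from the reward $R^j$, so $V^*\le\sum_jV_j\le kY$. □

For $k=1$ the theorem gives an optimal S-DRP, in agreement with Theorem 1.

**Tightness of the Guarantee.** We now construct $k$ machines that an optimal policy keeps running forever. Keeping any two of them running requires repeated XOR decisions, which an S-DRP cannot make reliably.

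**Theorem 6.** *For every $k\ge2$, there is a persistent graph with $k$ sink components and $2k+O(\log k)$ variables, together with a two-action MDP on it and a start state $s_0$, with the following property. The reward is a sum of $k$ state variables. For every $\gamma\in(0,1)$ and every S-DRP, whether it acts greedily or samples from its softmax output, the resulting policy $\pi$ satisfies*
$$V^\pi(s_0)<\Big(\frac1k+2k^3(1-\gamma)\Big)V^*(s_0).$$

*Proof.* Machine $i$ has a status bit $h_i$ and a data bit $u_i$. The reward is $\sum_ih_i$. A binary counter runs cyclically through $0,\dots,T-1$, where $T=k(k-1)$. Each of the $T/2$ pairs $i<j$ owns two consecutive counter values, the first even and the second odd. The actions are $a\in\{0,1\}$.

- At the even value, the *alignment step* for the pair, we set $u_j'=u_j\oplus a$. All other status and data bits are unchanged.
- At the odd value, the *check step*, we set $h_l'=0$ for each $l\in\{i,j\}$ with $u_l\ne a$. All other status bits are unchanged. All data bits are redrawn uniformly and independently.

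Unused counter values reset the counter and change nothing else. In $s_0$ all status bits are $1$, all data bits are $0$, and the counter equals $T-1$.

The graph consists of all self-loops, the edges $u_i\to h_i$, and edges from every counter bit to every variable. Its sink components are the $k$ singletons $\{h_i\}$. No variable has two different data bits among its ancestors.

The policy that plays $u_i\oplus u_j$ at alignment steps and $u_i$ at check steps never stops a machine. Thus $V^*(s_0)=k/(1-\gamma)$.

Now fix an S-DRP and consider an alignment step for the pair $i<j$. Condition on the past and on all current variables except $u_i$ and $u_j$. These two bits are then uniform, because they have just been redrawn. By Lemma 1, the difference $\ell=F_1-F_0$ is a function of $u_i$ plus a function of $u_j$. Hence $\ell_{00}+\ell_{11}=\ell_{01}+\ell_{10}$, and so
$$\max(\ell_{00},\ell_{11})\ge\min(\ell_{01},\ell_{10}).$$

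Under either way of acting, the probability of action $1$ is a nondecreasing function $\sigma(\ell)$. Call it an error if $a\ne u_i\oplus u_j$. The error probabilities for the four settings sum to
$$\sigma(\ell_{00})+\sigma(\ell_{11})+\big(1-\sigma(\ell_{01})\big)+\big(1-\sigma(\ell_{10})\big)\ge1,$$
by the preceding inequality. An error therefore has conditional probability at least $1/4$. After an error, $u_i\ne u_j$ at the check step, so every action leaves at least one of the two machines stopped. A stopped machine never restarts.

It follows that at times $rT+1,\dots,(r+1)T$, for $r\ge0$, both machines are running with probability at most $(3/4)^r$. The expected number of times at which both are running is thus at most $1+4T$.

The number of running machines is at most one plus the number of running pairs. Therefore
$$V^\pi(s_0)\le\frac1{1-\gamma}+\binom k2(1+4T).$$
Dividing by $V^*(s_0)$ and using $1+4T=(2k-1)^2$ gives
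$$\frac{V^\pi(s_0)}{V^*(s_0)}\le\frac1k+\frac{(k-1)(2k-1)^2}{2}(1-\gamma)<\frac1k+2k^3(1-\gamma).\qquad\square$$

Letting $\gamma\to1$ shows that the worst-case ratio over the problems covered by Theorem 5 is exactly $1/k$.
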